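# Sharp Contraction Rates of Sampled Behavior-Induced Temporal-Difference Learning for Long-Horizon Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid methods STHTD and STHTD-MP replace the covariance metric of GTD2 by the symmetric part $H$ of the behavior-policy Bellman matrix. Their advantage has been explained through the mean recursion. This paper determines how much of it survives sampling. For finite problems with a constant feature, we bound the mean-square contraction gap from both sides as $\varepsilon=1-\gamma\to0$. On-policy, $H$ raises the gap of the mean recursion from order $\varepsilon^2$ to order $\varepsilon$. With independent transitions and the best step size, STHTD attains only $\varepsilon^{3/2}$. For step sizes below a constant independent of $\gamma$, either the Mirror-Prox correction or sampling along a trajectory lowers this to $\varepsilon^2$, the order of GTD2. The loss comes from the factor $1/2$ in the definition of $H$. With the metric $2H$, the order is $\varepsilon$ in all these cases, and the sum of the two single-step iterates follows TD(0) path by path. Off-policy, we express the optimal gap and the stability threshold for independent transitions through two moments of one mismatch vector.

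## 1. Introduction

Off-policy temporal-difference (TD) learning can diverge with linear features [2]. GTD2 [3] and its Mirror-Prox version GTD2-MP [4] avoid this by solving a saddle-point problem, but they slow down severely at long horizons. Chen et al. [1] proposed to change the auxiliary metric of that problem to $H=(A_\mu+A_\mu^\top)/2$, where $A_\mu$ is the TD matrix of the behavior policy. They call the single-step method STHTD and its Mirror-Prox version STHTD-MP. On three benchmarks, they show that the mean recursion of STHTD-MP has a smaller spectral radius than that of GTD2-MP.

The metric $H$ has a feature that the covariance lacks. Its product with the direction of constant functions is of order $1-\gamma$, but the same product for a one-transition estimate of $H$ is of order one. The speedup therefore rests on a cancellation that holds only on average.

We ask whether the sampled algorithms keep this speedup, and whether the factor $1/2$ in $H$ is a harmless normalization. Both answers are negative. Table 1 gives the on-policy case.

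**Table 1.** Exact order of the best contraction gap for $\pi=\mu$, with $\varepsilon=1-\gamma$. Larger is faster. Step sizes range up to a small constant independent of $\gamma$.

| Method | Mean recursion | Independent transitions | One trajectory |
|---|---|---|---|
| GTD2, GTD2-MP | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| STHTD | $\varepsilon$ | $\varepsilon^{3/2}$ | $\varepsilon^2$ |
| STHTD-MP | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^2$ |
| Metric $2H$, with or without Mirror-Prox | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |

Our contributions are as follows.

- We show that the metric $2H$ gives a method with one step size whose mean dynamics are stable on every nonsingular problem and which reproduces TD(0) on-policy (Proposition 1).
- For independent transitions, we determine the stability threshold and the optimal gap up to constants, uniformly in the discount factor, the target policy and the scale of the metric (Theorem 1).
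- We show that Mirror-Prox and Markovian dependence each shift the damping of the slow mode in proportion to the step size. On-policy, this removes the gain in the horizon exponent at every fixed scale except $2H$ (Theorem 2).
- We give a four-state problem on which TD diverges and STHTD is faster than both STHTD-MP and GTD2 by a factor of order $\varepsilon^{-1/2}$ (Section 5).

The last three rows of Table 1 agree in their first column. Mean operators alone therefore cannot rank these methods.

## 2. Background

### 2.1. Notation

Consider a finite Markov decision process with discount factor $\gamma=1-\varepsilon\in(0,1)$. The behavior policy $\mu$ induces an irreducible transition matrix $P_\mu$. The target policy $\pi$ uses only actions that $\mu$ uses, and $\rho=\pi(a|s)/\mu(a|s)$. The feature matrix, with rows $\phi(s)^\top\in\mathbb R^d$, has full column rank.

Expectations refer to a stationary transition $(s,a,s')$ under $\mu$, with reward $r$. Primes denote next-state quantities, and we often drop the time index. Put
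$$\Delta=\phi-\gamma\phi',\qquad A_\pi=\mathbb E[\rho\phi\Delta^\top],\qquad A_\mu=\mathbb E[\phi\Delta^\top],\qquad H=\tfrac12(A_\mu+A_\mu^\top).$$
The matrix $H$ is positive definite [1, Lemma 1].

Under *independent sampling*, transitions are i.i.d. from the stationary law. Under *trajectory sampling*, they come from one stationary trajectory. We write $\mathbb E_t$ for expectation given the transitions before time $t$, including $s_t$ in the trajectory case. The Euclidean and operator norms are denoted by $|\cdot|$.

### 2.2. Saddle-point updates and the contraction gap

Given a sampled metric $M_t$, the single-step update is
$$\theta_{t+1}=\theta_t+\alpha\rho\Delta\phi^\top y_t,\qquad y_{t+1}=y_t+\alpha\big[\rho(r-\Delta^\top\theta_t)\phi-M_ty_t\big].\tag{1}$$
Mirror-Prox, as implemented in [1, 4], makes a prediction with (1) and then evaluates the same transition at the predicted point. Set $\beta=1$ for Mirror-Prox and $\beta=0$ otherwise. The difference of two runs on the same data satisfies $z_{t+1}=R_tz_t$, where
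$$R_t=I-\alpha K_t+\beta\alpha^2K_t^2,\qquad K_t=\begin{pmatrix}0&-\rho\Delta\phi^\top\\ \rho\phi\Delta^\top&M_t\end{pmatrix}.\tag{2}$$
With zero rewards, this is also the error recursion. The *mean-square contraction gap* is
$$g(\alpha)=1-\limsup_{n\to\infty}\big(\mathbb E|R_{n-1}\cdots R_0|^2\big)^{1/(2n)}.\tag{3}$$
When $g>0$, the method forgets its initialization on a time scale of $1/g$ samples. Replacing $K_t$ by $\bar K=\mathbb EK_t$ gives the mean gap $\bar g(\alpha)$. The spectral radius compared in [1] is $1-\bar g$.

We will use the argument of [1, Theorem 1] several times. If $M\succ0$ and $A$ is injective, then every eigenvalue $\lambda$ of $\left(\begin{smallmatrix}0&-A^\top\\A&M\end{smallmatrix}\right)$ has positive real part. Indeed, a unit eigenvector $(\theta,y)$ has $\operatorname{Re}\lambda=y^*My$, and $y=0$ would force $A\theta=0$.

## 3. Scaled Hybrid TD

GTD2 uses $M_t=\phi\phi^\top$. We study the family
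$$M_t=k(\phi\Delta^\top+\Delta\phi^\top),\qquad \mathbb EM_t=2kH,\qquad k\in[1/4,4].$$
STHTD and STHTD-MP are the case $k=1/2$.

**Proposition 1 (TD(0) inside the doubled metric).** *If $A_\pi$ is nonsingular, then $-\bar K$ is Hurwitz for every $k$. Under (1), the sum $w_t=\theta_t+y_t$ satisfies*
$$w_{t+1}=w_t+\alpha\rho(r-\Delta^\top w_t)\phi+\alpha(\rho-k)(\phi\Delta^\top+\Delta\phi^\top)y_t.\tag{4}$$
*In particular, if $k=1$ and $\pi=\mu$, then $w_t$ is the TD(0) iterate on every sample path.*

*Proof.* The first claim follows from Section 2.2. For the second, add the two updates in (1) and substitute $\theta_t=w_t-y_t$. ∎

The next section shows that the last term of (4) controls the cost of sampling.

## 4. Theoretical Analysis

### 4.1. Assumptions and block structure

**Assumption 1.** The features have the form $\phi=(1,\psi)$, with $d\ge2$.

If the feature span contains the constants, this form is reached by an orthogonal change of basis and a scalar rescaling that is absorbed in $\alpha$. Tabular features are an example. Put
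$$D=\psi-\psi',\qquad \Omega=\mathbb E[DD^\top],\qquad A_0=\mathbb E[\rho\psi D^\top].$$
Stationarity gives $\mathbb ED=0$ and $\mathbb E[\psi D^\top+D\psi^\top]=\Omega$. Irreducibility and full rank give $\Omega\succ0$. Fix any $\sigma_0\in(0,\lambda_{\min}(\Omega)/4]$.

**Assumption 2.** The smallest singular value of $A_0$ is at least $\sigma_0$.

This holds for all $\pi$ near $\mu$, and it also allows problems on which TD diverges. Both assumptions are in force from now on. The mismatch is described by
$$\xi=(\rho-k)D,\qquad \bar\xi=\mathbb E\xi=\mathbb E[\rho D],\qquad \eta=|\bar\xi|,\qquad \nu=(\mathbb E|\xi|^2)^{1/2}.\tag{5}$$
Thus $\eta\le\nu$, and $\eta$ is the distance by which one step of $\pi$ moves the mean feature vector. Since there are finitely many transitions, $|\xi|\le C\nu$ on each of them.

All constants, including those in $O(\cdot)$ and $\asymp$, depend only on the transition kernel, $\mu$, the features and $\sigma_0$. **They do not depend on $\gamma$, $\pi$, $k$ or $\alpha$.** We fix a sufficiently small constant $c_0$ of this kind and write
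$$g^*=\sup_{0<\alpha\le c_0}g(\alpha).$$
We assume $\varepsilon+\eta\le c_0$, except in Proposition 2(c), which shows that larger $\eta$ gives no gain over the order $\varepsilon^2$.

Write $\theta=(p,\vartheta)$ and $y=(q,u)$, with $p,q$ scalar, and let $v=\vartheta+u$. In the coordinates $(p,q,v,u)$, direct substitution gives
$$K_t=\begin{pmatrix}0&-\varepsilon\rho&0&0\\ \varepsilon\rho&2k\varepsilon&\rho D^\top&-\xi^\top\\ 0&-\xi&\rho\psi D^\top&-\xi\psi^\top-\psi\xi^\top\\ 0&kD&\rho\psi D^\top&kD\psi^\top-\psi\xi^\top\end{pmatrix}+O(\varepsilon),\tag{6}$$
where the remainder vanishes in the upper-left $2\times2$ block. We call $(p,q)$ *slow* and $(v,u)$ *fast*. Let $F_0$ be the mean fast block of the displayed matrix.

With $\tau=\varepsilon+\nu$, define a weighted block norm by
$$\|X\|_*=\max_{i,j}\frac{|X_{ij}|}{\Pi_{ij}},\qquad \Pi=\begin{pmatrix}\varepsilon^2&\varepsilon&\varepsilon&\varepsilon\\ \varepsilon&\tau&1&\tau\\ \varepsilon&\tau&1&\tau\\ \varepsilon&1&1&1\end{pmatrix}.\tag{7}$$
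Submatrices are padded with zeros, and $O_*$ refers to this norm.

Call $F$ *uniformly stable* if $|F|\le C$ and its eigenvalues have real part at least $c>0$. Such matrices form a compact set. Hence the property survives small perturbations, $F^{-1}$ and $e^{-tF}$ ($t\ge0$) are bounded, and the solution of $F^\top G+GF=I$ satisfies $G\asymp I$.

**Lemma 1 (Block estimates).**

*(i) $\|K_t\|_*\le C$ and $\|XY\|_*\le C\|X\|_*\|Y\|_*$.*

*(ii) $F_0$ is uniformly stable.*

*(iii) If a fast block $F=O_*(1)$ is uniformly stable, then $F^{-1}=O_*(1)$.*

*Proof.* (i) The first bound is read from (6). The second amounts to $\Pi_{il}\Pi_{lj}\le C\Pi_{ij}$. This is immediate if $i$ or $j$ is $p$, or if $\Pi_{ij}=1$. Otherwise $i\in\{q,v\}$ and $j\in\{q,u\}$, and for each $l$ one of the two factors is at most $\tau$.

(ii) In the coordinates $(\vartheta,u)$, $F_0=\left(\begin{smallmatrix}0&-A_0^\top\\A_0&k\Omega\end{smallmatrix}\right)$. Apply Section 2.2 and compactness of the set of admissible $(A_0,k)$.

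(iii) Replacing the coordinate $u$ by $\tau u$ turns $F$ into a bounded matrix with the same spectrum. Its inverse is bounded, so $(F^{-1})_{vu}=O(\tau)$. The other blocks are bounded because $F^{-1}$ is. ∎

### 4.2. Reduction to a damped oscillator

Set $\hat\alpha=0$ if sampling is independent and $\beta=0$, and set $\hat\alpha=\alpha$ otherwise. In this subsection we assume $\hat\alpha\le c_0$ and write
$$\delta=\varepsilon+\eta+\hat\alpha.$$
Under independent sampling let $U_0=0$. Under trajectory sampling let $U_0$ be the mean-zero solution of the Poisson equation $(I-P_\mu)U_0(s)=\mathbb E[K_t\mid s]-\bar K$. In both cases $U_0=O_*(1)$.

The first lemma is an exact form of the Poisson-equation method [7].

**Lemma 2 (Removing the dependence).** *There is $U(s)=U_0(s)+O_*(\hat\alpha)$ such that $\tilde z_t=(I-\alpha U(s_t))z_t$ satisfies $\tilde z_{t+1}=(I-\alpha\tilde N_t)\tilde z_t$, with $\tilde N_t=O_*(1)$ and $(\tilde N_t)_{qq}=O(\varepsilon+\hat\alpha)$. The conditional mean $\bar N=\mathbb E_t\tilde N_t$ is a constant matrix, and*
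$$\bar N=\bar K-\alpha\,\mathbb E\big[(\beta K_t+U_0(s'))K_t\big]+O_*(\hat\alpha^2).\tag{8}$$

*Proof.* Let $J=K_t-\beta\alpha K_t^2$. Under independent sampling, take $U=0$ and $\tilde N_t=J$.

On a trajectory we need $\mathbb E[(I-\alpha U(s'))(I-\alpha J)\mid s]=(I-\alpha\bar N)(I-\alpha U(s))$. For mean-zero $U$, this is equivalent to
$$\begin{aligned}\bar N&=\mathbb E[J-\alpha U(s')J],\\ (I-P_\mu)U(s)&=\mathbb E[J-\alpha U(s')J\mid s]-\bar N+\alpha\bar NU(s).\end{aligned}\tag{9}$$
The last right-hand side has mean zero, and $I-P_\mu$ is invertible on mean-zero functions, acting entrywise. So (9) is a fixed-point equation for $U$.

By Lemma 1(i), on the unit ball about $U_0$ in the norm $\max_s\|\cdot\|_*$, the fixed-point map takes values $U_0+O_*(\alpha)$ and has Lipschitz constant $O(\alpha)$. The contraction principle gives $U$, and (8) follows from (9).

Finally, $\tilde N_t=K_t+U_0(s')-U_0(s)+O_*(\alpha)$. Here $(U_0)_{qq}=0$, because $(K_t)_{qq}=2k\varepsilon$ is constant. ∎

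Define the damping due to the mean operator and the coefficient of its sampling correction by
$$m_0=2k\varepsilon+k\,\bar\xi^\top A_0^{-1}\Omega A_0^{-\top}\bar\xi,\qquad \zeta=-\mathbb E\big[(\beta K_t+U_0(s'))K_t\big]_{qq}.$$
Then $m_0\asymp\varepsilon+\eta^2$ and $\zeta=O(\tau)$, and $\zeta=0$ when $\hat\alpha=0$.

The next lemma applies the classical slow–fast decoupling transformation [8] while tracking the weights (7).

**Lemma 3 (Normal form).** *After a further constant change of coordinates, the state $z=(p,q,x)$ satisfies $z_{t+1}=(I-\alpha N_t)z_t$, where*
$$\mathbb E_tN_t=\begin{pmatrix}L&0\\0&\hat F\end{pmatrix},\qquad L=\begin{pmatrix}\ell&-\omega\\ \omega&m\end{pmatrix},\qquad N_t=O\begin{pmatrix}\varepsilon&\varepsilon&1\\ \varepsilon&\min(\delta,\tau)&1\\ \varepsilon&\tau&1\end{pmatrix}\tag{10}$$
*block by block. Here $\hat F$ is uniformly stable, $\ell=O(\varepsilon^2)$, $\omega\asymp\varepsilon$, $m=O(\delta)$, and*
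$$m=m_0+\alpha\zeta+O\big(\delta m_0+\hat\alpha\eta+\delta\hat\alpha\tau\big).\tag{11}$$
*When $\hat\alpha=0$, the matrices $N_t$ do not depend on $\alpha$.*

*Proof.* Split $\bar N=\left(\begin{smallmatrix}S&B\\Q&F\end{smallmatrix}\right)$ into slow and fast blocks. By (6) and (8), the matrices $S,B,Q$ and $F-F_0$ are $O(\delta)$. The equations
$$\begin{aligned}X&=F^{-1}(XL-Q),& L&=S+BX,\\ Y&=(LY+B)\tilde F^{-1},& \tilde F&=F-XB\end{aligned}\tag{12}$$
have solutions $X,Y=O(\delta)$, by the contraction principle applied first to $X$ and then to $Y$. For $T=\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)\left(\begin{smallmatrix}I&Y\\0&I\end{smallmatrix}\right)$, multiplication gives $T^{-1}\bar NT=\operatorname{diag}(L,\tilde F)$.

*The weights are preserved.* Column $p$ and row $v$ of the equation for $X$, together with Lemma 1(iii), give
$$|X_{\cdot p}|\le C\varepsilon+C\delta|X_{\cdot p}|,\qquad |X_{v\cdot}|\le C\tau+C\delta|X_{v\cdot}|.$$
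Hence $X=O_*(1)$, and so $L,\tilde F,\tilde F^{-1}=O_*(1)$. Row $p$ and column $u$ of the equation for $Y$ then give
$$|Y_{p\cdot}|\le C\varepsilon,\qquad |Y_{\cdot u}|\le C\tau+C\delta|Y_{\cdot u}|.$$
Hence $Y=O_*(1)$ and $T^{-1}\tilde N_tT=O_*(1)$. The $qq$ entry of this matrix is also $O(\delta)$, since $T=I+O(\delta)$. Taking $x=(v,\tau u)$ yields the block bounds in (10) and turns $\tilde F$ into a uniformly stable matrix $\hat F$.

*The slow block.* From $L=S+BX$ and $\mathbb E\rho=1$,
$$L_{pp}=O(\varepsilon^2),\qquad L_{pq}=-\varepsilon(1+O(\delta)),\qquad L_{qp}=\varepsilon(1+O(\delta)).$$
Rescaling $p$ by a factor $1+O(\delta)$ makes the last two entries opposite. By (12), the remaining entry is
$$m=S_{qq}-(BF^{-1}Q)_{qq}+O\big(\delta^2(\varepsilon+|m|)\big),\qquad S_{qq}=2k\varepsilon+\alpha\zeta+O(\hat\alpha^2\tau).$$

Each of $B,Q$ is a block of $\bar K$, of size $O(\varepsilon+\eta)$, plus a correction $O_*(\hat\alpha)$. In $(BF^{-1}Q)_{qq}$, the product of the two corrections contributes $O(\hat\alpha^2\tau)$. The mixed products contribute $O(\hat\alpha(\varepsilon+\eta))$.

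For the main product, use the fast coordinates $(\vartheta,u)$. Up to $O(\varepsilon)$, the fast parts of row $q$ and column $q$ of $\bar K$ are $(\bar\xi^\top,0)$ and $(-\bar\xi,0)$. Also $(F_0^{-1})_{\vartheta\vartheta}=kA_0^{-1}\Omega A_0^{-\top}$. The main product is therefore $-(m_0-2k\varepsilon)+O(\delta m_0)$.

These estimates first give $|m|\le C(m_0+\hat\alpha\tau)$, and then (11). ∎

The changes of coordinates and their inverses are bounded in time, so they preserve $g$. The slow block is an oscillator with frequency of order $\varepsilon$ and damping $m$. It relaxes more slowly as $m$ grows beyond $\varepsilon$.

**Lemma 4 (Damping determines the gap).**

*(i) We have $g(\alpha)\le C\alpha\varepsilon^2/(\varepsilon+|m|)$ and $g(\alpha)\le\alpha(m+\ell)/2$.*

*(ii) For each $c_1>0$ there is $c_2>0$ such that the conditions*
$$m\ge c_1\big(\varepsilon+\min(\delta,\tau)^2\big),\qquad \alpha,\delta\le c_2,\qquad \alpha^2\tau^2\le c_2m$$
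*imply $g(\alpha)\asymp\alpha\varepsilon^2/m$. The constants here may depend on $c_1$.*

*Proof.* (i) By (10) and Jensen's inequality, $1-g\ge|1-\alpha\lambda|\ge1-\alpha\operatorname{Re}\lambda$ for each eigenvalue $\lambda$ of $L$. One eigenvalue has real part at most $(m+\ell)/2$. The eigenvalue of smaller modulus is bounded by both $|\det L|^{1/2}$ and $2|\det L|/|m+\ell|$. Since $\det L=O(\varepsilon^2)$, both claims follow.

(ii) For a quadratic form $V$, let $\dot V$ be its derivative along $\dot z=-\operatorname{diag}(L,\hat F)z$. Then
$$\mathbb E_tV(z_{t+1})-V(z_t)=\alpha\dot V(z_t)+\alpha^2\mathbb E_tV(N_tz_t).$$
Define
$$V_\pm=p^2+q^2\pm2\kappa\frac\omega m\,pq,\qquad \hat p=\frac{\omega p}{\sqrt m},\qquad \hat q=\sqrt m\,q.$$
Since $\omega\le Cm$ and $\ell=O(\omega^2)$,
$$\begin{aligned}\dot V_\pm&=-2\ell p^2-2mq^2\pm2\kappa\frac\omega m\big[\omega q^2-\omega p^2-(m+\ell)pq\big]\\&=\mp2\kappa\hat p^2-2\hat q^2+O\big(m\hat p^2+\kappa\hat q^2+\kappa|\hat p\hat q|\big).\end{aligned}$$
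Fix $\kappa$ small, and then take $\delta$, and hence $m$, small. Young's inequality gives
$$\tfrac12(p^2+q^2)\le V_\pm\le2(p^2+q^2),\qquad \dot V_+\le-\kappa\hat p^2-\hat q^2,\qquad \dot V_-\ge\kappa\hat p^2-3\hat q^2.\tag{13}$$
The block bounds in (10) give
$$|(N_tz)_{p,q}|^2\le C(\hat p^2+\hat q^2+|x|^2),\qquad |(N_tz)_x|^2\le C\Big(\hat p^2+\frac{\tau^2}m\hat q^2+|x|^2\Big).\tag{14}$$
Neither (13) nor (14) uses the conditions on $\alpha$.

Let $\hat F^\top G+G\hat F=I$ and $V=V_++\Lambda\alpha\,x^\top Gx$. The conditional drift of $V$ is at most
$$-\alpha(\kappa\hat p^2+\hat q^2)-\Lambda\alpha^2|x|^2+C\alpha^2(\hat p^2+\hat q^2+|x|^2)+C\Lambda\alpha^3\Big(\hat p^2+\frac{\tau^2}m\hat q^2+|x|^2\Big).\tag{15}$$
Take $\Lambda=4C$ and then $c_2$ small. The positive terms are then at most half of the negative ones. As $\varepsilon^2/m\le Cm\le C$, the drift is at most $-c\alpha(\varepsilon^2/m)V$. This gives the lower bound, and (i) gives the upper bound. ∎

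In the original coordinates, $c\alpha\tau^2|z|^2\le V\le C|z|^2$. Under the conditions of (ii), the rate therefore holds at every finite time:
$$\mathbb E|R_{n-1}\cdots R_0|^2\le\frac{C}{\alpha\tau^2}\Big(1-\frac{c\alpha\varepsilon^2}m\Big)^n.$$

### 4.3. Convergence rate with independent transitions

Without Mirror-Prox, independent sampling leaves the damping unchanged. However, noise passes from $q$ to the fast variables and back. This loop adds about $\alpha^3\nu^2q^2$ per step, while damping removes about $\alpha mq^2$. The next theorem shows that this balance gives the threshold.

**Theorem 1 (Sharp threshold and optimal gap).** *Let sampling be independent, $\beta=0$ and $\varepsilon+\eta\le c_0$. Put*
$$\alpha_\star=\sqrt{\frac{\varepsilon+\eta^2}{\varepsilon+\nu^2}}.$$
*Then $g(\alpha)\asymp\alpha\varepsilon^2/(\varepsilon+\eta^2)$ for $\alpha\le c\alpha_\star$, and $g(\alpha)\le0$ for every $\alpha\ge C\alpha_\star$. Moreover,*
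$$g^*\asymp\sup_{\alpha>0}g(\alpha)\asymp\frac{\varepsilon^2}{\sqrt{(\varepsilon+\eta^2)(\varepsilon+\nu^2)}}.$$

*Proof.* Here $\hat\alpha=0$, so $m\asymp\varepsilon+\eta^2$ and $\varepsilon+\delta^2\le Cm$. Since $m+\tau^2\asymp\varepsilon+\nu^2$, we have $\alpha_\star\asymp\min(1,\sqrt m/\tau)$. Lemma 4 gives the first claim, as well as $g(\alpha)\le C\alpha\varepsilon^2/m$ for all $\alpha$. It remains to prove the second claim, which we do in three steps.

In the first two steps, suppose that $\alpha\le c_3$ and $\alpha^2\tau^2\ge C_3m$, where $c_3$ is small and $C_3\ge1$ is large. Then $\delta\le C\sqrt m\le Cc_3\tau$. In particular, $\nu\ge\tau/2$.

*Step 1: the noise loop has gain of order $\tau^2$.* Let $h_t^\top=(N_t)_{qx}$ and $f_t=(N_t)_{xq}$, so that $h_t=O(1)$ and $f_t=O(\tau)$. Their product is unaffected by the rescaling of $u$. By (6) and $T=I+O(\delta)$,
$$h_t^\top f_t=-(\rho+k)D^\top\xi+O(\delta).$$
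Some transition has $|\xi|\ge\nu$. On that transition $D\neq0$, so $|D|\ge c$, and $\xi$ is parallel to $D$. Its vectors $h_\circ,f_\circ$ therefore satisfy $|h_\circ^\top f_\circ|\ge c\tau$.

Let $G_1=\int_0^\infty e^{-t\hat F^\top}\mathbb E[hh^\top]e^{-t\hat F}dt$, which is bounded. Every transition has probability at least $c$, so
$$\mathbb E[f^\top G_1f]\ge c\int_0^\infty\big(h_\circ^\top e^{-t\hat F}f_\circ\big)^2dt\ge c'\tau^2.$$
The last inequality holds because the function being squared has modulus at least $c\tau$ at zero and derivative $O(\tau)$. Fix a constant $\varsigma>0$ so small that $G_2=G_1-\varsigma G$ still satisfies $\mathbb E[f^\top G_2f]\ge c\tau^2$.

*Step 2: a quadratic submartingale.* Let $W=V_-+\frac\alpha4x^\top G_2x$. We estimate the three terms of its drift that are not covered by (13).

The mean flow of the fast part contributes
$$\frac{\alpha^2}4\big(\varsigma|x|^2-\mathbb E(h^\top x)^2\big).$$
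By (10), (13) and $(a+b)^2\ge a^2/2-b^2$, the quadratic term of the slow part is at least
$$\frac{\alpha^2}2\mathbb E(N_tz)_q^2\ge\frac{\alpha^2}4\mathbb E(h^\top x)^2-C\alpha^2(\hat p^2+\hat q^2).$$
Finally, $(N_tz)_x=f_tq+O(|\hat p|+|x|)$. By Step 1 and Young's inequality, the quadratic term of the fast part is at least $\alpha^3[c\tau^2q^2-C(\hat p^2+|x|^2)]$.

The terms in $\mathbb E(h^\top x)^2$ cancel, so the drift of $W$ is at least
$$\alpha(\kappa-C\alpha)\hat p^2+\alpha\Big(\frac{c\alpha^2\tau^2}m-C\Big)\hat q^2+\alpha^2\Big(\frac\varsigma4-C\alpha\Big)|x|^2.\tag{16}$$
This is nonnegative for small $c_3$ and large $C_3$. Starting from $(p,q,x)=(0,1,0)$, we obtain $C\,\mathbb E|z_n|^2\ge\mathbb EW(z_n)\ge1$ for all $n$. Hence $g(\alpha)\le0$.

*Step 3: larger step sizes.* Suppose that $g(\alpha)>0$ for some $\alpha$. Then
$$Z=\sum_{n\ge0}\mathbb E\big[(R_{n-1}\cdots R_0)^\top(R_{n-1}\cdots R_0)\big]$$
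converges and satisfies $\mathbb E[R_t^\top ZR_t]=Z-I$. For $0<\lambda<1$, the update with step $\lambda\alpha$ is $R'=(1-\lambda)I+\lambda R_t$. Convexity gives $\mathbb E[R'^\top ZR']\preceq Z-\lambda I$, so $g(\lambda\alpha)>0$. Thus $g\le0$ at one step size implies $g\le0$ at all larger ones.

Let $\alpha_1=\sqrt{C_3m}/\tau$. If $\alpha_1\le c_3$, then $g(\alpha_1)\le0$ by Step 2, and $\alpha_1\le C\alpha_\star$. Otherwise $\alpha_\star\ge c$, and it suffices to note that $I-\alpha\hat F$ has spectral radius at least one for $\alpha\ge C$. ∎

### 4.4. Mirror-Prox and trajectory sampling

In the other three cases, the term $\alpha\zeta$ in (11) changes the damping itself. Let $\chi=\max|\rho-1|$.

**Theorem 2 (Damping caused by sampling).** *Suppose that $\beta=1$, or that sampling follows a trajectory, or both. Let $\varepsilon+\eta\le c_0$.*

*(a) We always have $g^*\ge c\,\varepsilon^2/(\varepsilon+\nu)$.*

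*(b) If $\pi=\mu$, then $g^*\asymp\varepsilon^2/(\varepsilon+|1-k|)$.*

*(c) For STHTD-MP under either sampling model, if $\chi\le c_0$ and $\alpha\le c_0$, then*
$$g(\alpha)\asymp\frac{\alpha\varepsilon^2}{\varepsilon+\eta^2+\alpha}.$$
*In particular, $g^*\asymp\varepsilon^2$.*

*(d) For STHTD on an on-policy trajectory, $g(\alpha)<0$ whenever $C\varepsilon\le\alpha\le c_0$.*

*Proof.* Here $\hat\alpha=\alpha$, and $\varepsilon+\min(\delta,\tau)^2\le C(m_0+\alpha\tau)$. For small $c_0$, Lemma 4(ii) therefore applies whenever $m\asymp m_0+\alpha\tau$.

(a) Take $\alpha=c\,m_0/\tau$ with $c$ small. This is at most $c_0$, because $m_0\le C\tau$. By (11), $m\asymp m_0\asymp m_0+\alpha\tau$. Hence $g(\alpha)\asymp\varepsilon^2/\tau$.

For the other parts we compute $\zeta$. Let $\iota=1$ for trajectory sampling and $\iota=0$ otherwise. At $\varepsilon=0$ and $\rho\equiv1$, the fast parts of row $q$ and column $q$ of $K_t$ are
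$$\big(D^\top,\,-(1-k)D^\top\big)\qquad\text{and}\qquad\big(-(1-k)D,\;kD\big).$$
The mean-zero solution of the Poisson equation with right-hand side $\mathbb E[D\mid s]=(I-P_\mu)\psi(s)$ is $\psi-\mathbb E\psi$. So row $q$ of $U_0(s')$ is row $q$ of $K_t$ with $D$ replaced by $\iota(\psi'-\mathbb E\psi)$.

Stationarity gives $\mathbb E[(\psi'-\mathbb E\psi)^\top D]=-\frac12\operatorname{tr}\Omega$. Since $\zeta$ is a polynomial in $\varepsilon$, $k$ and the values of $\rho$,
$$\zeta=\Big(\beta-\frac\iota2\Big)(1-k^2)\operatorname{tr}\Omega+O(\varepsilon+\chi).\tag{17}$$

(b) Now $\eta=0$, $m_0=2k\varepsilon$ and $\tau\asymp\varepsilon+|1-k|$. In all three cases $|\beta-\iota/2|\ge1/2$, so $|\zeta|\ge c\tau-C\varepsilon$. By (11), $\varepsilon+|m|\ge c\alpha\tau$. Lemma 4(i) gives $g(\alpha)\le C\varepsilon^2/\tau$, which matches (a).

(c) For $k=1/2$ and $\beta=1$, (17) gives $\zeta\asymp1$, and also $\tau\asymp1$. Hence $m\asymp\varepsilon+\eta^2+\alpha$, and Lemma 4(ii) applies.

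(d) Here $\zeta\le-c$, so $m+\ell\le C\varepsilon-c'\alpha$. Apply the second bound of Lemma 4(i). ∎

**Remark 1 (A fresh second sample).** Under independent sampling, suppose Mirror-Prox uses two independent transitions per step. Then $g^*$ has the order given in Theorem 1.

To see this, use the coordinates of Theorem 1. The matrix $N_t$ becomes $N_t-\alpha N_tN_t'$, with $N_t'$ an independent copy. Its mean $\operatorname{diag}(L-\alpha L^2,\hat F-\alpha\hat F^2)$ has the form (10), with damping still of order $m_0$. The block bounds persist, except that the $qq$ entry gains $O(\alpha\tau)$. This adds $O(\alpha^4\tau^2q^2)$ to (15) and (16), which is absorbed by the terms of order $\alpha^3\tau^2q^2$. The product $h_t^\top f_t$ changes by only $O(\alpha\tau)$. Hence Lemma 4 and Steps 1–2 apply for $\alpha\le c_0$.

### 4.5. Comparison with the mean operator and with GTD2

**Proposition 2 (Reference rates).** *Let $\beta\in\{0,1\}$, with either sampling model.*

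*(a) If $\alpha\le c_0$ and $\varepsilon+\eta\le c_0$, the scaled hybrid method has $\bar g(\alpha)\asymp\alpha\varepsilon^2/(\varepsilon+\eta^2)$.*

*(b) In the same range, GTD2 and GTD2-MP have $g(\alpha)\asymp\bar g(\alpha)\asymp\alpha\varepsilon^2$.*

*(c) If $\eta\ge\eta_1>0$, the scaled hybrid method has $g(\alpha),\bar g(\alpha)\le C\alpha\varepsilon^2$ for all sufficiently small $\alpha$ and $\varepsilon$. The constants in this part also depend on $\eta_1$.*

*Proof.* (a) By Lemma 3 with $\hat\alpha=0$, $\bar K$ is similar to $\operatorname{diag}(L,\hat F)$, where $\operatorname{tr}L\asymp m_0\ge c\varepsilon$ and $\det L\asymp\varepsilon^2$. So every eigenvalue $\lambda$ of $\bar K$ satisfies $\operatorname{Re}\lambda\ge c|\lambda|$, and the smallest modulus is of order $\varepsilon^2/m_0$. For small $\alpha$, we then have $1-|1-\alpha\lambda+\beta\alpha^2\lambda^2|\asymp\alpha|\lambda|$.

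For (b) and (c), replace $\tau$ by $1$ in (7). Both metrics then satisfy $K_t=O_*(1)$, which is all that Lemma 2 uses, apart from its claim about the $qq$ entry. The mean recursion is the independent case with $K_t\equiv\bar K$.

Treat only $p$ as slow. At $\varepsilon=0$, the mean block for $(\vartheta,y)$ is
$$F_1=\begin{pmatrix}0&-A_1^\top\\A_1&M\end{pmatrix},\qquad A_1=\begin{pmatrix}\bar\xi^\top\\A_0\end{pmatrix},$$
and $A_1$ is injective. With $\bar\phi=\mathbb E\phi$, the blocks of $\bar N$ are $F=F_1+O(\varepsilon+\alpha)$ and
$$S=O(\alpha\varepsilon^2),\qquad B=-\varepsilon(0,\bar\phi^\top)+O(\alpha\varepsilon),\qquad Q=\varepsilon(0,\bar\phi)+O(\alpha\varepsilon).$$
If $F_1^{-1}$ is bounded, (12) has solutions $X,Y=O(\varepsilon)$. The slow block is then the scalar $L=S-BF^{-1}Q+O(\varepsilon^4)=O(\varepsilon^2)$. As in Lemma 4(i), $g\le C\alpha\varepsilon^2$.

In (c), $M=k\operatorname{diag}(0,\Omega)$. A null vector of $F_1$ has $y^\top My=0$, so $u=0$. It then has $q\bar\xi=0$, so $q=0$, and finally $A_1\vartheta=0$. Thus $F_1$ is invertible, with a bounded inverse by compactness.

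In (b), $M=\mathbb E[\phi\phi^\top]\succ0$, so $F_1$ is uniformly stable. For the first unit vector $e_1$, we have $F_1(0,e_1)=(-\bar\xi,\bar\phi)$. Therefore $L=\varepsilon^2(1+O(\varepsilon+\eta+\alpha))$. In the decoupled coordinates, $|N_tz|\le C(\varepsilon|p|+|x|)$. With $G$ the Lyapunov matrix of the fast block, the drift of $p^2+x^\top Gx$ is at most $-(c\alpha-C\alpha^2)(\varepsilon^2p^2+|x|^2)$. This proves the lower bound. ∎

**Corollary 1 (Horizon exponents).** *All entries of Table 1 hold. For $k=1$ and small $\chi$, the gap satisfies $g^*\ge c\,\varepsilon^2/(\varepsilon+\chi^2)$ in the setting of Theorem 1, and $g^*\ge c\,\varepsilon^2/(\varepsilon+\chi)$ in the settings of Theorem 2.*

*Proof.* On-policy, $\eta=0$ and $\nu=|1-k|(\operatorname{tr}\Omega)^{1/2}$. For $k=1$ in general, $\eta\le\nu\le C\chi$. Substitute these into Theorems 1 and 2 and Proposition 2. ∎

## 5. An Exact Off-Policy Example

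The separation also occurs where a gradient correction is needed. Take four states with $\psi\in\{-2,-1,1,2\}$, and let the action select the next state. The behavior policy is uniform, and the target policy moves to $2\operatorname{sign}\psi$. Then
$$A_\pi=\operatorname{diag}\big(\varepsilon,\ \tfrac52-3\gamma\big),\qquad A_0=-\tfrac12,\qquad \Omega=5,\qquad \eta=0.$$
Off-policy TD(0) therefore diverges in mean for every $\gamma>5/6$ and every constant step size.

Let $k=1/2$, with independent sampling. Since $\mathbb E[\rho D^2]=1/2$ and $\mathbb E[\rho^2D^2]=2$, we have $\nu^2=11/4$. By Theorem 1, STHTD has a stability threshold of order $\varepsilon^{1/2}$ and an optimal gap of order $\varepsilon^{3/2}$.

For STHTD-MP, (6) gives
$$\zeta=\mathbb E[(\rho^2-k^2)D^2]+O(\varepsilon)=\tfrac34+O(\varepsilon).$$
Thus $m\asymp\varepsilon+\alpha$, and Lemma 4 gives $g^*\asymp\varepsilon^2$. By Proposition 2(b), GTD2 and GTD2-MP have this same order.

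## 6. Related Work

The closest work is that of Chen et al. [1], who introduced STHTD and STHTD-MP. They prove mean stability, almost-sure convergence of STHTD and projected ergodic bounds. Their comparison with GTD2-MP uses deterministic spectral radii and experiments.

Hu and Syed [5] describe the second moments of linear TD methods exactly through Markov jump linear systems. Their expansion for small $\alpha$ at a fixed problem agrees to first order with the mean recursion. Our results show that this agreement is not uniform in $\gamma$ and locate the step sizes at which it fails. Finite-time analyses give sufficient step-size conditions for linear stochastic approximation [9] and error bounds for two-timescale gradient TD [10, 11, 12]. We know of no earlier matching bounds on the horizon dependence of a sampled hybrid method.

HTD, developed by Maei [13], Hackman [14] and White and White [15], was designed to equal TD on-policy. It uses two step sizes and can diverge on Baird's counterexample [15, 16]. Adding a multiple of the auxiliary variable to the primary one is the substitution behind the backstepping TD of Lim and Lee [6], who use the covariance metric. Proposition 1 combines that substitution with the metric $2H$.

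The Dirichlet-form description of $H$ appears in [17, 18]. Devraj and Meyn [19] studied the slow constant mode and its removal by relative updates. Kidambi et al. [20] showed that sampling can destroy the acceleration of momentum methods. Mishchenko et al. [21] advocated sample reuse in extragradient, and Yoon and Loizou [22] recently separated the two sampling rules on constructed monotone problems. Here the two rules differ by a power of the horizon on every on-policy problem satisfying Assumption 1.

## 7. Discussion

The results are compatible with the experiments in [1]. Near the on-policy case and at a common small step size, the gap of STHTD-MP exceeds that of GTD2-MP by a factor of order $1/(\varepsilon+\eta^2+\alpha)$. This factor can be large, but it stops growing with the horizon once $\varepsilon$ falls below $\alpha$. The mean operator omits the term $\alpha$.

The gap measures stability and the decay of the initial error. It does not measure the error floor caused by additive noise. The constants depend on the chain and the features, and the analysis requires a constant function in the feature span. The limits concern these recursions and do not apply to methods that remove the constant mode.

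Theorem 1 covers all step sizes, whereas Theorem 2 covers $\alpha\le c_0$. In the settings of Theorem 2, we prove matching bounds on-policy and for STHTD-MP near the behavior policy. We have not determined when the general off-policy lower bound in Theorem 2(a) is attained.

## 8. Conclusion

The behavior-induced metric speeds up the mean dynamics by reducing the damping of one slow oscillator. Sampling then interferes in two ways. Noise feedback limits the step size, which gives the exponent $3/2$. Sample reuse and trajectory correlations shift the damping, which gives the exponent $2$. On-policy, doubling the metric cancels both effects and restores the exponent $1$, while the mean dynamics remain stable on every nonsingular off-policy problem.
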